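# Query Complexity of Clustering with Side Information over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ elements is split into $k$ hidden clusters, and an oracle tells us whether any chosen pair lies together. We also see a similarity matrix, whose entries follow an unknown distribution $f_+$ inside clusters and an unknown distribution $f_-$ across them. Mazumdar and Saha showed that $O(k^2\log n/h)$ queries recover the clusters, where $h$ is the squared Hellinger distance between $f_+$ and $f_-$. Their theorem assumes that the similarities take a constant number $q$ of values, and they state that the bound otherwise grows linearly in $q$.

We determine the dependence on $q$. We give parameter-free algorithms and information-theoretic lower bounds that agree within an $O(\log n)$ factor, jointly in $n,k,h$ and $q$. For Monte Carlo algorithms this excludes a constant-factor window around $n=\sqrt{q\log n}/h$, where the complexity can jump. For constant $k\ge3$ and small constant $h$, it is $\Theta(n)$ up to $n\asymp\sqrt{q\log q}$ and then falls to $\tilde\Theta(1+\sqrt{q/n})$. The optimal algorithms include an exhaustive search. Without it they run in polynomial time, keep the bound $O(k^2\log n/h)$ for all $q\le\min\{k^4,k/h\}\log n$, and lose only a factor $\log k$ in the Las Vegas case.

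## 1. Introduction

Asking an expert whether two items belong together is a reliable but expensive way to cluster data. With no other information, $\Theta(nk)$ such queries are needed to split $n$ elements into $k$ clusters [7]. Mazumdar and Saha [14] proved that a noisy similarity matrix brings this down to $O(k^2\log n/\mathcal H^2(f_+\|f_-))$, even when the distributions $f_+,f_-$ of its entries are unknown. Here
$$\mathcal H^2(f\|g)=\tfrac12\sum_x\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2 .$$
They also proved a lower bound of $\Omega(\min\{nk,k^2/\mathcal H^2(f_+\|f_-)\})$.

Their algorithms estimate $f_+$ and $f_-$, and so their main theorem [14, Theorem 1] treats the number $q$ of possible similarity values as a constant. A footnote states that the results scale linearly in $q$. Their lower bound does not involve $q$. How many queries does a large alphabet really cost?

**A Motivating Application: Entity Resolution.** Two records are usually compared field by field. The outcome is a vector of agreement levels, and the number of possible vectors is exponential in the number of fields. It can easily exceed the number of records. To compress the vector into one score, we must learn which patterns indicate a match, and the labels needed for that are themselves queries.

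**Connection to community detection and distribution testing.** Without queries, this is the labeled stochastic block model. Xu, Jog and Loh [16] allow a growing number of labels in order to handle regular weight densities. Avrachenkov, Dreveton and Leskelä [3] treat general label spaces, with an algorithm that is given the distributions. Label queries in the binary model are studied in [9].

Assigning one element to a cluster is a hypothesis test in which both hypotheses are known only through samples. Gerber and Polyanskiy [11] and Gerber, Han and Polyanskiy [10] found the trade-off between training and test samples under total variation separation. Kumar, Pote and Scarlett [13] study unequal training samples. Closeness testing has been analyzed with unequal samples [4, 8] and in Hellinger distance [6, 8]. In clustering, the training sets are not handed to us. They must be bought with queries or located in the matrix, and their sizes depend on an adversarial partition.

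**Other related works.** Several of our tools come from these papers. The hard distributions combine Paninski's paired perturbations [15] with masking by heavy symbols, as in [5, 8]. Our score divides by observed counts, as in [5], and uses extra samples to discount heavy symbols, as in the flattening method of [8]. Training a classifier and checking it on held-out data follows [10]. Random splitting of the pairs is standard for block models [1]. The plan of growing a seed by queries and completing it from the matrix is that of [14].

**Contributions.** We study the problem of [14] with no restriction on the alphabet.

**Problem 1 (Query-Cluster).** A set $V$ of $n$ elements is partitioned into $k\ge2$ clusters of arbitrary sizes. The entries $w_{u,v}$ of the side information $W$ are independent, one for each unordered pair. An entry has law $f_+$ if $u$ and $v$ share a cluster, and law $f_-$ otherwise. Both laws are on an alphabet of $q$ symbols, and $\mathcal H^2(f_+\|f_-)\ge h>0$. Given $V$ and $W$, recover the partition with as few adaptive same-cluster queries as possible.

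Logarithms are natural, $n$ exceeds an absolute constant, and $c,C$ denote positive absolute constants that may change between uses. Put
$$L=\log n,\qquad R=\frac{\min\{q,n^2\}}{h^2\min\{1,\,n^2h/q\}^2},\qquad y=\frac{k^3R}{n^3}.$$
In particular, $R=q/h^2$ whenever $q\le n^2h$.

**Upper Bound (Algorithms).** None of our algorithms is given $k,q,h,f_+$ or $f_-$.

**Theorem 1.** *The following query bounds hold with probability at least $1-n^{-2}$, and also in expectation.*

*(a) There is a Monte Carlo algorithm with error probability at most $n^{-2}$ and query complexity*
$$O\Big(\min\Big\{nk,\ \frac{k^2L}{h}+n\big(Ly+\sqrt{Ly}\big)\Big\}+n\cdot\mathbf 1\big[n\le C\sqrt{qL}/h\big]\Big).$$

*(b) There is a polynomial-time algorithm with the same guarantees, with $Ly+\sqrt{Ly}$ replaced by $Ly\log k+(Ly)^{1/3}$.*

*(c) There is a Las Vegas algorithm with query complexity $O(n+\min\{nk,\ k^2L/h+nLy\})$. There is a polynomial-time one with $nLy$ replaced by $nLy\log k$.*

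Part (b) gives $O(\min\{nk,k^2L/h\})$ for every $q\le\min\{k^4,k/h\}L$. Indeed, the indicator term is then $O(\min\{n,k^2L/h\})$. If $n>kL/h$, then $R=q/h^2\le kL/h^3$, and both terms involving $y$ are $O(k^2L/h)$. So Theorem 1 contains [14, Theorem 1] and extends its bound to growing alphabets. It also replaces the Las Vegas term $n\log n$ of that theorem by $n$.

**Lower Bound.** Every term in part (a) is needed, even by an algorithm that knows the parameters.

**Theorem 2.** *There is an absolute constant $h_0>0$ with the following property. Let $q\ge3$, $3\le k\le n/4$ and $h\le h_0$. Consider a randomized algorithm that knows $k,q,h$ and has error probability at most $\delta\le1/6$ on every instance with between $2$ and $k$ clusters. Its worst-case expected number of queries is*
$$\Omega\Big(\min\Big\{nk,\ \frac{k^2}{h}+n\big(y+\sqrt y\big)\Big\}\Big).$$
*It is also $\Omega(n)$ if $\delta=0$, or if $\delta\le1/n$ and $n\le c\sqrt{qL}/h$.*

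In this range, the Las Vegas complexity is determined within $O(\log n)$, and polynomial time comes within $O(\log n\log k)$. The Monte Carlo complexity at error $1/n$ is determined within $O(\log n)$, except when $n$ lies between $c\sqrt{qL}/h$ and $C\sqrt{qL}/h$.

For example, fix $k\ge3$ and $h\le h_0$, and take $q=n^a$ with $a\ge1$. Linear scaling in $q$ then gives nothing better than the trivial bound $O(n)$. The true Monte Carlo complexity is $\tilde\Theta(n^{(a-1)/2})$ for $1\le a<2$, and $\Theta(n)$ for $a\ge2$.

**Organization.** Section 2 proves Theorem 2. Section 3 describes the algorithms and proves Theorem 1.

## 2. Lower Bound (Proof of Theorem 2)

Call a pair of distributions on $q$ symbols *admissible* if their squared Hellinger distance is at least $h$. As in [14], we examine one element at a time. Unlike there, we draw the distributions at random, so that the algorithm must also learn them.

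**Lemma 1.** *Fix $U\subset V$ and a partition of $V\setminus U$ into $k$ clusters, of which $r\ge2$ are called small. Let each element of $U$ join a uniformly random small cluster, independently. Independently draw a pair $(f_+,f_-)$ that is admissible with probability at least $0.99$.*

*For $v\in U$, condition on the clusters of all other elements. Let $P_j$ be the law of $W$, averaged over $(f_+,f_-)$, when $v$ joins small cluster $j$. Let $P_0$ be this law when $v$ is a singleton. Suppose $\mathbb E\|P_j-P_0\|_{TV}\le0.12$ for all $v$ and $j$. Then any algorithm with error at most $1/6$ makes at least $|U|\lfloor r/2\rfloor/10$ expected queries on some admissible instance.*

*Proof.* **Step 1: A short list of clusters.** Fix $v$, the clusters of the other elements, and the algorithm's coins. Simulate the algorithm on $W$, answering as though $v$ were a singleton. Stop just before the $\lfloor r/2\rfloor$-th query involving $v$. Let $\Lambda(W)$ list the small clusters against which $v$ was queried. If the simulation halted earlier with a partition that differs from the simulated one only by placing $v$ in a small cluster, add that cluster. Then $|\Lambda(W)|\le r/2$.

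The real run agrees with the simulation until $v$ is queried against its own cluster. Hence, if the real run is correct and involves $v$ in fewer than $\lfloor r/2\rfloor$ queries, the cluster of $v$ is in $\Lambda(W)$.

**Step 2: The list often misses.** We have
$$\frac1r\sum_jP_j(j\in\Lambda)\le\frac1r\sum_jP_0(j\in\Lambda)+\frac1r\sum_j\|P_j-P_0\|_{TV}.$$
The first term on the right is at most $1/2$. After averaging, the list contains the cluster of $v$ with probability at most $0.62$.

**Step 3: Counting queries.** With probability at least $0.99\cdot\frac56>0.82$, the pair is admissible and the run is correct. So with probability at least $0.2$, the pair is admissible and $v$ is in at least $\lfloor r/2\rfloor$ queries. Sum over $v\in U$, noting that each query involves two elements. ∎

To apply Lemma 1, consider the following experiment with parameters $1\le m\le M$. A random pair $(P,P')$ is drawn, and at most $n^2$ conditionally independent samples are observed in three labeled groups:

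- at most $m$ *test* samples;
- at most $M$ *training* samples from $P'$;
- the remaining samples, from $P$.

Let $\Pi_0$ and $\Pi_1$ be the laws of the data when the test samples come from $P$ and from $P'$, respectively. Write $D$ for Kullback–Leibler divergence.

**Lemma 2.** *Let $q\ge3$ and $h\le1/32$. There are random pairs, with laws depending only on $n,q,h$, as follows.*

*(a) The first is always admissible, and $D(\Pi_0\|\Pi_1)\le C\min\{mh,\ mMh^2/q\}$.*

*(b) If $n^2\le q/(128h)$, the second is admissible with probability at least $0.99$, and $D(\Pi_0\|\Pi_1)\le CmM/R$.*

*Proof.* Let $J=\lfloor(q-1)/2\rfloor\ge q/4$. Apart from one dummy, each symbol we use consists of an *index* $j\in[J]$ and a *sign*. Let $\xi_1,\dots,\xi_J$ be independent uniform signs. In both constructions the index has the same law under $P$ and $P'$, so we may condition on the indices of all samples. For a given index, let $t$ and $w$ count its test and training samples.

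(a) Put $\varepsilon^2=8h$, $P(j,\pm)=1/(2J)$ and $P'(j,\pm)=(1\pm\varepsilon\xi_j)/(2J)$. Then
$$\mathcal H^2(P\|P')=1-\tfrac12\big(\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon}\big)\ge\varepsilon^2/8=h.$$
Given the indices, signs at different indices are independent, so their divergences add.

Fix an index. Let $\Sigma$ and $\Sigma'$ be the sums of its test and training signs, and put $\beta=\operatorname{artanh}\varepsilon\le2\varepsilon$. The posterior mean of $\xi_j$ given the training signs is $\rho=\tanh(\beta\Sigma')$. Since $\mathbb E\Sigma'^2\le w+w^2\beta^2$,
$$\mathbb E\rho^2\le\min\{1,\ \beta^2w+\beta^4w^2\}\le2\beta^2w .$$

Given the training signs, the test signs are uniform under $\Pi_0$. Their likelihood ratio under $\Pi_1$ is $(\cosh\beta\Sigma+\rho\sinh\beta\Sigma)/\cosh^t\beta$. By the symmetry $\Sigma\to-\Sigma$ and concavity of the logarithm, their conditional divergence is
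$$K=t\log\cosh\beta-\tfrac12\mathbb E\log\big(1+(1-\rho^2)\sinh^2\beta\Sigma\big)\le t\log\cosh\beta-(1-\rho^2)\,\mathbb E\log\cosh\beta\Sigma .$$
In particular $K\le t\beta^2/2$, which sums to $O(mh)$.

Next use $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ and $\mathbb E\Sigma^4\le3t^2$. They show that $t\log\cosh\beta-\mathbb E\log\cosh\beta\Sigma\le\beta^4t^2/4$. This difference vanishes for $t\le1$. Therefore
$$K\le\rho^2t\beta^2/2+\beta^4t(t-1)/2 .$$
Averaging over the training signs and the indices, and summing over $j$, gives at most $\beta^4(mM+m^2/2)/J=O(mMh^2/q)$.

(b) Put $N=n^2$, $\eta=16h/J$ and $\pi=\min\{1,N/J\}/200$. Note that $\eta N\le1/2$. Independently, each index is *heavy* with probability $\pi$ and *light* otherwise. Heavy indices have weight $1/N$, light ones have weight $\eta$, and the dummy has weight $1$. Both distributions choose an index or the dummy in proportion to its weight. Signs are uniform, except that under $P'$ a light index $j$ always has sign $\xi_j$.

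By Markov's inequality, with probability at least $0.99$ there are at most $\min\{J,N\}/2$ heavy indices. The total weight $Z$ is then at most $2$, and the light indices have total probability at least $4h$. Hence $\mathcal H^2(P\|P')\ge4h(1-2^{-1/2})\ge h$.

Extra data can only increase the divergence. So add samples from $P$ until there are exactly $N$. Also reveal a Gamma variable $\Gamma$ of shape $N$ and rate $Z$, independent of everything else given the weights. This device for removing a normalization appears in [12]. Given the weights $(z_j)$, the density of $\Gamma$ and of an index sequence with counts $(n_j)$ is proportional to
$$\Gamma^{N-1}e^{-\Gamma}\prod_jz_j^{n_j}e^{-\Gamma z_j}.$$
Thus the types of the indices are independent given $\Gamma$ and the index sequence. The posterior probability $\omega$ that $j$ is light satisfies
$$\frac{\omega}{1-\omega}\le\pi^{-1}(\eta N)^{n_j}e^{\Gamma/N}.$$

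Consider the $w+t$ training and test signs at $j$. Under either hypothesis, their law is $1-\omega$ times the uniform law plus $\omega$ times another law. The two hypotheses give the same law outside the event $F=\{t\ge1,\ w+t\ge2\}$. On $F$, bounding $D$ by $\chi^2$ and using $n_j\ge w+t$ gives a divergence of at most
$$\frac{2\omega^2}{1-\omega}\,2^{w+t}\le2\omega\,\pi^{-1}(2\eta N)^2e^{\Gamma/N}.$$
When taking expectations, we may replace $\omega$ by the indicator that $j$ is light. Given weights in which $j$ is light, $F$ has probability at most $2mM\eta^2$ and is independent of $\Gamma$. Also $\mathbb Ee^{\Gamma/N}\le(1-1/N)^{-N}\le4$, because $Z\ge1$. Summing over $j$,
$$D(\Pi_0\|\Pi_1)\le\frac{64J\eta^4N^2mM}{\pi}=O\Big(\frac{mMh^4N^2}{q^2\min\{q,N\}}\Big)=O(mM/R).\qquad∎$$

If $n^2>q/(128h)$, then $R=O(q/h^2)$. So in every case, by Pinsker's inequality, one of the two constructions satisfies
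$$\|\Pi_0-\Pi_1\|_{TV}\le0.1\qquad\text{whenever}\qquad m\le c\,(1/h+R/M).\tag{1}$$

*Proof of Theorem 2.* We use three families of instances. The first two have $r$ small clusters, each with one fixed member, and $|U|=rs$ for an integer $1\le s\le n/(4k)$. The other elements, at least $n/2$ of them, are spread evenly over $k-r$ large clusters.

The laws $P_j$ and $P_0$ of Lemma 1 differ in the entries between $v$ and cluster $j$. These are the test samples. By Markov's inequality, there are at most $m=200s$ of them with probability at least $0.99$. Below, $c'$ is a small constant, and we take $h_0\le c'$ so that $s\ge1$.

**Few samples of $f_+$.** Let $r=\lceil k/2\rceil$ and $(f_+,f_-)=(P',P)$. The expected number of intra-cluster pairs is at most $3n^2/k$. With probability at least $0.99$ it is at most $M=300n^2/k$. Condition (1) holds for
$$s=\big\lfloor\min\{n/(4k),\ c'(1/h+kR/n^2)\}\big\rfloor .$$
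Hence $\mathbb E\|P_j-P_0\|_{TV}\le0.12$. Lemma 1 gives $\Omega(k^2s)=\Omega(\min\{nk,\ k^2/h+ny\})$ queries.

**Few samples of $f_-$.** Let $r=k-1$ and $(f_+,f_-)=(P,P')$. Every inter-cluster pair meets a small cluster, so there are at most $M=200nks$ of them. Condition (1) holds for
$$s=\big\lfloor\min\{n/(4k),\ c'(1/h+\sqrt{R/(nk)})\}\big\rfloor .$$
Lemma 1 gives $\Omega(\min\{nk,\ k^2/h+n\sqrt y\})$ queries. Together, these two families prove the first claim.

**A hidden singleton.** Take $(f_+,f_-)=(P,P')$ from Lemma 2(a). Fix $z\in V$, and call $\{z\},V\setminus\{z\}$ the null partition. For $v\ne z$, the alternative makes $v$ a singleton too. Lemma 2(a) with $m=M=n$ bounds the divergence of the null law of $W$ from the alternative law by $Cn^2h^2/q$.

Let $\mathcal E_v$ be the event that the algorithm never queries $v$ and outputs the null partition. It is the same set of matrices and coins under both oracles. Under the alternative it has probability at most $\delta$. By data processing, its null probability $p$ satisfies
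$$p\log(1/\delta)\le Cn^2h^2/q+\log2 .$$
If $\delta=0$, then $p=0$. If $\delta\le1/n$ and $n\le c\sqrt{qL}/h$, then $p\le1/2$. In both cases, each $v\ne z$ is queried under the null with probability at least $1/2-\delta$. This gives $\Omega(n)$ expected queries. ∎

## 3. Algorithms

We never estimate $f_+$ or $f_-$. Instead we learn a *channel* $\psi$, meaning a randomized map from the alphabet to $O(\log n)$ letters. Write $\psi f$ for its output law on input law $f$. Each channel comes with a *certificate* $\gamma$, which is a lower confidence bound on $\mathcal H^2(\psi f_+\|\psi f_-)$. The certificate tells us how large a seed must be before we may stop querying.

At the start, color every pair red, blue or green, independently and uniformly. Red and blue pairs are used to learn channels, and green pairs to assign elements.

The subroutine $\mathsf{Learn}(E,\ell)$ takes a set $E$ of pairs and a number $\ell\ge20L$, with default value $20L$. It makes no queries. It forms two lists: the entries on the red pairs of $E$, and the entries on all blue pairs. It shuffles each list and cuts it in half. Let $s$ be the length of the shorter second half. For all powers of two $1\le M\le N\le n^2$, it does the following.

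1. Take $\mathrm{Poi}(M)$ entries from the first red half. Take disjoint batches of $\mathrm{Poi}(M)$ and $\mathrm{Poi}(N)$ entries from the first blue half. Skip this $(M,N)$ if there are too few entries. Let $A_x,B_x,B'_x$ count the symbol $x$ in the three batches.
2. Put $\phi(x)=0$ if $A_x+B_x=0$. Otherwise put
$$\phi(x)=\frac{A_x-B_x}{A_x+B_x-1+\frac MN(B'_x+1)} .$$
3. Define $\psi$ as follows. If $2^{i-1}<|\phi(x)|\le2^i$, it maps $x$ to $2^i\operatorname{sign}\phi(x)$ with probability $|\phi(x)|/2^i$. In all other cases it outputs $0$.
4. Pass both second halves through $\psi$. Let $\hat H$ be the Hellinger distance between the two empirical distributions. Set $\gamma=\big(\max\{0,\hat H-2\sqrt{2\ell/s}\}\big)^2$.

The subroutine returns the pair $(\psi,\gamma)$ with the largest $\gamma$. If $s=0$, or no channel was built, it returns $\gamma=0$. Nonzero values of $|\phi|$ lie in $[n^{-2},n^2]$, so each channel has at most $20L$ outputs.

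Given a channel, a set $\mathcal C$ and an element $v$, let $p_{v,\mathcal C}$ be the empirical distribution of the channel outputs on the green pairs between $v$ and $\mathcal C\setminus\{v\}$.

### 3.1 Monte Carlo Algorithm

Let $C_0$ be a large constant and $L_0=\lceil C_0L\rceil$. At any time, $(\psi,\gamma)$ denotes the pair with the largest certificate returned so far. No query is ever repeated.

**Phase 1. Initialization.** Order $V$ uniformly at random. Cluster the first $L_0$ elements by querying each against one member of every cluster seen so far. If one cluster holds at least a $0.997$ fraction of them, call its true cluster *dominant* and keep a member $z$. Then discard this partial clustering.

**Phase 2. Learning from the matrix.**

(2A) Suppose there is a dominant cluster. For each $v$, call $\mathsf{Learn}$ on the pairs containing $v$. If now $\gamma n\ge C_0L$, put $d_v=\mathcal H(p_{v,V}\|p_{z,V})$ and
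$$G=\{v:\ d_v<\tfrac12\max_{v'}d_{v'}\}.$$
Otherwise, find the cluster $G$ of $z$ by querying every element against $z$. Output $G$ as a cluster, and call $\mathsf{Learn}$ on the pairs between $G$ and $V\setminus G$.

(2B) Suppose there is no dominant cluster. For every partition of $V$, call $\mathsf{Learn}$ with $\ell=2nL$ on the pairs lying inside its blocks. *The polynomial-time algorithm omits this step.*

**Phase 3. Growing and closing clusters.** Repeatedly take the earliest unassigned element and query it against one member of each open cluster. Add it to the matching cluster, or open a new one. Whenever an open cluster $\mathcal C$ reaches size $L_0$, pause and *grow* it by alternating the following two steps until it is closed.

(3A) Call $\mathsf{Learn}$ on the set of pairs lying inside $\mathcal C$ or inside a cluster closed earlier in Phase 3. Let $z'$ be the first member of $\mathcal C$. If $\gamma|\mathcal C|\ge C_0L$, simultaneously add every unassigned $v$ with
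$$\mathcal H(p_{v,\mathcal C}\|p_{z',\mathcal C})\le\sqrt\gamma/2,$$
and close $\mathcal C$.

(3B) Otherwise, query the unassigned elements that follow the last member of $\mathcal C$ against $z'$, in order. Stop at the first positive answer and add that element to $\mathcal C$. If there is none, close $\mathcal C$.

When every element is assigned, output all clusters, open or closed. Without (2B) there are $O(n)$ calls to $\mathsf{Learn}$, and the running time is polynomial in $n$. Symbols are only ever compared for equality.

### 3.2 Analysis

We use the following published bound where [14] uses Sanov's theorem.

**Lemma 3** (Agrawal [2, Theorem I.3]). *Let $\hat p$ be the empirical distribution of $s$ i.i.d. samples from a law $p$ on $d$ letters. For $0\le t<s$, we have $\mathbb E\exp(tD(\hat p\|p))\le(1-t/s)^{-(d-1)}$.*

Taking $t=s/2$ and using $D\ge2\mathcal H^2$ gives, for $d\le\ell$,
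$$\Pr\big(\mathcal H^2(\hat p\|p)>2\ell/s\big)\le e^{-\ell}.\tag{2}$$

Our lists mix entries of both kinds. The next lemma lets us treat them as i.i.d.

**Lemma 4.** *Let $g_\alpha=\alpha g_++(1-\alpha)g_-$ and $\Delta=\mathcal H(g_+\|g_-)$.*

*(a) For $\alpha,\beta\in[0,1]$, we have $\frac14(\alpha-\beta)^2\Delta^2\le\mathcal H^2(g_\alpha\|g_\beta)\le|\alpha-\beta|\Delta^2$.*

*(b) Shuffle $s$ independent samples, of which $\alpha s$ come from $g_+$ and the rest from $g_-$. Any event is at most $s+1$ times as likely for this list as for $s$ i.i.d. samples from $g_\alpha$.*

*Proof.* The upper bound in (a) is joint convexity. The lower bound follows from the pointwise inequality
$$|\sqrt{g_\alpha}-\sqrt{g_\beta}|\ge\frac{|\alpha-\beta|\,|g_+-g_-|}{2(\sqrt{g_+}+\sqrt{g_-})}.$$
For (b), condition the i.i.d. list on using $g_+$ exactly $\alpha s$ times. This value is a mode of the binomial distribution, so it has probability at least $1/(s+1)$. ∎

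The main estimate concerns a single symbol. We need an exponential moment, since boosting a constant success probability by repetition would cost further logarithms.

**Lemma 5.** *There are absolute constants $c_0,c,C>0$ such that the following holds. Let $a,b\ge0$, $\lambda=a+b>0$, $\theta=(a-b)/\lambda$, $0<\varepsilon\le1$ and $0<t\le c_0\varepsilon$. Let $A,B,B'$ be independent Poisson variables with means $a,b,b/\varepsilon$. Put $T=A+B$ and $r=\varepsilon(B'+1)$. Let $g=t/(T-1+r)$ if $T\ge1$, and $g=0$ otherwise. Define*
$$X=\lambda\big(\theta g(A-B)-g^2(A-B)^2\big),\qquad\sigma=\frac{t\theta^2\lambda^2}{\lambda+\varepsilon},\qquad\nu=t^2\min\{1,\lambda/\varepsilon\}.$$
*Then $\mathbb Ee^{-X/4}\le\exp(-c\sigma+C\nu)$.*

*Proof.* Take $c_0\le1/64$. We always have $g\le c_0$, $gT\le2c_0$ and $|X|\le4c_0\lambda$. For a Poisson variable $Z$ of mean $\kappa$, we have $\mathbb E(Z+1)^{-1}\le1/\kappa$ and $\mathbb E(Z+1)^{-2}\le2/\kappa^2$. Hence $\mathbb Er^{-1}\le1/b$ and $\mathbb Er^{-2}\le\min\{2/b^2,1/(\varepsilon b)\}$. If $\theta<1/2$, then $b\ge\lambda/4$, and so
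$$t^2\lambda^2\,\mathbb Er^{-2}\le32\nu.\tag{3}$$

Let $\mathcal G=\{\lambda g\le1/8\}$, an event determined by $(T,r)$. Define
$$Y_1=\tfrac12\lambda\theta^2gT\,\mathbf 1_{\mathcal G},\qquad Y_2=4\lambda g^2T\,\mathbf 1_{\mathcal G}\mathbf 1[\theta<\tfrac12],\qquad Y_3=\max\{-X,0\}\,\mathbf 1_{\mathcal G^c}.$$

**Step 1: Conditioning on $(T,r)$.** Given $(T,r)$, the variable $\zeta=A-B-\theta T$ is a centered sum of $T$ independent signs. Thus $\mathbb Ee^{x\zeta}\le e^{x^2T/2}$ for all $x$. Consequently $\mathbb Ee^{x\zeta^2}\le(1-2xT)^{-1/2}\le e^{2xT}$ for $0\le xT\le1/4$. Also
$$-X\le-\lambda\theta^2gT(1-2gT)-\lambda\theta g\zeta+2\lambda g^2\zeta^2 .$$
On $\mathcal G$, the Cauchy–Schwarz inequality gives
$$\log\mathbb E[e^{-X}\mid T,r]\le-\lambda\theta^2gT(1-2gT-\lambda g)+4\lambda g^2T\le-\tfrac34\lambda\theta^2gT+4\lambda g^2T .$$
If $\theta\ge1/2$, the last term is at most $\frac14\lambda\theta^2gT$. In all cases, therefore, $\mathbb E\exp(-X\mathbf 1_{\mathcal G}+Y_1-Y_2)\le1$. Hölder's inequality with four factors now yields
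$$(\mathbb Ee^{-X/4})^4\le\mathbb Ee^{-Y_1}\,\mathbb Ee^{Y_2}\,\mathbb Ee^{Y_3}.\tag{4}$$

**Step 2: The noise $Y_2$.** We have $Y_2\le1$ and $g\le t/r$. By (3), $\mathbb Ee^{Y_2}\le1+2\mathbb EY_2\le1+256\nu$.

**Step 3: The exceptional term $Y_3$.** Outside $\mathcal G$ we have
$$\lambda>1/(8c_0),\qquad r<8t\lambda,\qquad T\le16c_0\lambda<\lambda/2 .$$
So $Y_3=0$ unless $\lambda>1/(8c_0)$, which we assume in this step. Recall that $\Pr(T\le\lambda/2)\le e^{-\lambda/8}$.

If $\theta<1/2$, Markov's inequality and (3) give $\Pr(Y_3>0)\le2^{11}\nu e^{-\lambda/8}$. If $\theta\ge1/2$, then $X<0$ forces $B\ge1$. We may then assume $b>0$, and
$$\Pr(Y_3>0)\le\mathbb E\big[B\,\mathbf 1[T\le\lambda/2]\big]\Pr(r<8t\lambda)\le be^{-\lambda/8}\cdot\frac{8t\lambda}{b}\le64\sigma e^{-\lambda/8}.$$
Since $Y_3\le\lambda/16$, we obtain $\mathbb Ee^{Y_3}\le1+(2^{11}\nu+64\sigma)e^{-1/(128c_0)}$.

**Step 4: The signal $Y_1$.** Suppose $\lambda\le1$, so that $\mathcal G$ always holds. With probability at least $\lambda/(2e)$, both $T=1$ and $r\le2(\lambda+\varepsilon)$. Then $Y_1\ge\sigma/(4\lambda)$. Since $\sigma/(4\lambda)\le1$, this gives $\mathbb Ee^{-Y_1}\le1-\sigma/(16e)$.

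Suppose $\lambda>1$. The event $\{T\ge\lambda/2,\ r\le2\lambda+1\}$ has probability at least
$$(1-e^{-\lambda/8})(1-e^{-\lambda/3})\ge1-e^{-c_1\lambda}$$
for an absolute $c_1>0$. On it, $\mathcal G$ holds and $gT\ge t/5$, so $Y_1\ge x:=\sigma/10$. For small $c_0$ we have $x\le c_1\lambda/2$. Hence
$$\mathbb Ee^{-Y_1}\le e^{-x}\big(1+e^{-c_1\lambda}(e^x-1)\big)\le\exp\big(-(1-e^{-c_1/2})x\big).$$

In both cases $\mathbb Ee^{-Y_1}\le e^{-c_2\sigma}$, with $c_2$ independent of $c_0$. Choose $c_0$ so small that $64e^{-1/(128c_0)}\le c_2/2$, and substitute the three estimates into (4). ∎

**Lemma 6.** *Let $P,P'$ be laws on $q$ symbols with $\mathcal H^2(P\|P')\ge h$, and let $1\le M\le N$. Build $\psi$ from independent Poisson counts $A_x,B_x,B'_x$ with means $MP'(x),MP(x),NP(x)$. Put*
$$S=h\min\{1,Nh/q\},\qquad\tau=\min\Big\{\frac{MS}{N},\ \frac{MS^2}{\min\{q,N\}}\Big\}.$$
*With probability at least $1-e^{-cM\tau}$, we have $\mathcal H^2(\psi P\|\psi P')\ge c\tau$.*

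*Proof.* Put $p_x=P(x)+P'(x)$ and $\theta_x=(P'(x)-P(x))/p_x$, ignoring symbols with $p_x=0$. Then $\sum_xp_x\theta_x^2\ge2h$. Symbols with $p_x<h/q$ contribute at most $h$ to this sum. Hence
$$\sum_x\frac{\theta_x^2p_x^2}{p_x+1/N}\ge\frac S2 .$$

Apply Lemma 5 to each symbol, with $\varepsilon=M/N$ and $t=c'\tau/S$ for a small constant $c'\le c_0$. We have $\sum_x\sigma_x\ge tMS/2$ and $\sum_x\nu_x\le2t^2\min\{q,N\}\le2c'tMS$. By independence, $\mathbb E\exp(-\frac14\sum_xX_x)\le e^{-cM\tau}$. By Markov's inequality, with a smaller $c$, we have $\sum_xX_x\ge cM\tau$ except with probability $e^{-cM\tau}$.

It remains to relate this sum to the channel. For $p,p'\ge0$ and real $z$,
$$(p'-p)z-\tfrac12(p+p')z^2\le(\sqrt{p'}-\sqrt p)^2 .$$
Apply this to each output $o$, with $p=\psi P(o)$, $p'=\psi P'(o)$ and $z=t\,o$, and sum. On input $x$, the channel's output has mean $\phi(x)$ and second moment at most $2\phi(x)^2$. Therefore
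$$2\mathcal H^2(\psi P\|\psi P')\ge\sum_xp_x\big(\theta_xt\phi(x)-t^2\phi(x)^2\big)=\frac1M\sum_xX_x.\qquad∎$$

Call a set $E$ of pairs *informative* if its fraction of intra-cluster pairs differs by at least $10^{-3}$ from the fraction among all pairs. Define
$$\mu(x)=1/h+R/x,$$
which is the quantity that appears in the lower bound (1).

**Lemma 7.** *Fix $E$ and $\ell\ge20L$. Except with probability $n^6e^{-\ell}$, the output of $\mathsf{Learn}(E,\ell)$ satisfies both of the following.*

*(a) $\gamma\le\mathcal H^2(\psi f_+\|\psi f_-)$.*

*(b) If $E$ is informative and $|E|\ge C\ell\,\mu(|E|)$, then $\gamma\ge c/\mu(|E|)$.*

*Proof.* Condition on the colors. By Lemma 4(b), we may treat the red and blue lists as i.i.d. from mixtures $P'$ and $P$ of $f_+,f_-$. This multiplies failure probabilities by at most $n^4$.

There are $O(L^2)$ channels, all independent of the second halves. By (2), except with probability $O(L^2)e^{-\ell}$, each of them satisfies
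$$|\hat H-\mathcal H(\psi P\|\psi P')|\le2\sqrt{2\ell/s}.\tag{5}$$
Lemma 4(a) gives $\mathcal H(\psi P\|\psi P')\le\mathcal H(\psi f_+\|\psi f_-)$. This proves (a).

In (b) we have $|E|\ge C\ell$. By Chernoff bounds, except with probability $e^{-\ell}$, each list keeps at least a quarter of its candidate pairs, and their intra-cluster fractions differ by at least $10^{-3}/2$. Then $s\ge|E|/10$, and Lemma 4(a) gives $\mathcal H^2(P\|P')\ge ch$. Replacing $h$ by $ch$ changes $\tau$ in Lemma 6 by a constant factor only, so we compute $\tau$ with $h$.

Let $M$ and $N_0$ be the largest powers of two not exceeding $|E|/1000$ and $\min\{n^2/1000,q/h\}$, respectively. Take $N=\max\{M,N_0\}$. The Poisson batches fit in the first halves except with probability $e^{-\ell}$. There are two cases.

- If $N\le q/h$, then $NS\le\min\{q,N\}$ and $N\asymp\min\{n^2,q/h\}$. So $\tau=MS^2/\min\{q,N\}\asymp|E|/R$.
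- If $N>q/h$, then $N=M$ and $\tau=h$.

In both cases $\tau\ge c/\mu(|E|)$. For large $C$, Lemma 6 gives $\mathcal H^2(\psi P\|\psi P')\ge c/\mu(|E|)$ except with probability $e^{-\ell}$. Moreover, the right side of (5) is then at most $\mathcal H(\psi P\|\psi P')/4$. Hence $\gamma\ge\mathcal H^2(\psi P\|\psi P')/4$. ∎

We now collect the events on which the algorithm succeeds. Generate the random order from independent uniform arrival times in $[0,1]$. A *seed* is the set of the first $t$ members of a true cluster, for some $t\ge L_0$. For large $C_0$, Chernoff–Hoeffding bounds give the following with probability at least $1-n^{-5}$.

- **(E1)** A dominant cluster has at least $0.995n$ elements. If there is none, every cluster has at most $0.999n$.
- **(E2)** For every cluster of size $a$ and every $L_0\le t\le a$, its $t$-th member arrives in $[t/(2a),2t/a]$.
- **(E3)** If $\mathcal C$ is a seed or $\mathcal C=V$, every element has at least $|\mathcal C|/4$ green pairs into $\mathcal C$. If a cluster has at least $0.995n$ elements, at least a $0.99$ fraction of the green pairs at each element lead into it.

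**Lemma 8.** *With probability at least $1-n^{-2}$, (E1)–(E3) hold, every call to $\mathsf{Learn}$ satisfies the conclusions of Lemma 7, and the output is correct.*

*Proof.* As long as no mistake has been made, $G$ is the dominant cluster and each growing set is a seed. Clusters are grown in the order in which their $L_0$-th members arrive. So outside (2B), the arguments of $\mathsf{Learn}$ belong to a family of at most $2n+1$ sets. This family is determined by the true partition and the arrival times alone.

Imagine making all these calls in advance. Lemma 7 and a union bound cover them. They also cover the at most $n^n$ calls in (2B), where $e^{-\ell}=n^{-2n}$.

Only the best channel from (2B) is kept, so at most $2n+2$ channels can ever be used. Given the colors and arrival times, they are independent of the green entries. Apply (2) with $\ell=20L$ and Lemma 4(b) to each such channel, each $v$, and each $\mathcal C$ in (E3). Except with probability $n^{-10}$, every $p_{v,\mathcal C}$ is within Hellinger distance $\sqrt{160L/|\mathcal C|}$ of its mean. Whenever $\gamma|\mathcal C|\ge C_0L$, this error is at most $0.01\sqrt\gamma$. Also $\sqrt\gamma\le\Delta:=\mathcal H(\psi f_+\|\psi f_-)$.

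Consider the test in (2A). By (E3) and Lemma 4(a), $p_{v,V}$ is within $0.11\Delta$ of $\psi f_+$ for members of the dominant cluster, and within $0.11\Delta$ of $\psi f_-$ for other elements. So members have $d_v\le0.22\Delta$, while the others have $0.78\Delta\le d_v\le1.22\Delta$. Non-members exist because $k\ge2$. Hence $G$ is correct.

In (3A), the tested distance is at most $0.02\sqrt\gamma$ for a true member. For any other element it is at least $\Delta-0.02\sqrt\gamma\ge0.98\sqrt\gamma$. So this step completes the cluster exactly. By induction, no mistake is ever made. ∎

**Lemma 9.** *On the event of Lemma 8, the algorithm obeys the query bound of Theorem 1(a). Without (2B), it obeys that of Theorem 1(b).*

*Proof.* Phase 1 and the part of Phase 3 outside the growth steps use $O(k^2L)$ queries. If $u$ elements enter Phase 3, that phase uses $O(uk)$ queries in all. In particular, the total is $O(nk)$.

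Let the $j$-th grown cluster have true size $a_j$, and let $t_j$ be its final seed size. By (E2), any cluster not yet closed at that time has size at most $4a_j$. Again by (E2), at most $16t_j$ of its members precede the last member of the seed. Growing cluster $j$ thus costs at most $16kt_j$ queries. This also holds if (3B) runs out of elements, since then $t_j=a_j$. Phase 3 therefore costs
$$O\Big(k^2L+k\sum_jt_j\Big).\tag{6}$$
If it starts with a certificate $\gamma>0$, then $t_j=O(L/\gamma)$, and (6) is $O(k^2L/\gamma)$.

*Case 1. There is a dominant cluster.* At least a $0.98$ fraction of all pairs are intra-cluster. So the $n-1$ pairs at any element outside $G$ form an informative set.

If $n\ge C(\sqrt{qL}+L)/h$ for a large $C$, then $R=q/h^2$ and $n$ is a large multiple of $L\mu(n-1)$. Lemma 7(b) gives $\gamma n\ge C_0L$, and (2A) makes no queries. Otherwise it makes at most $n$. In that case either $n=O(L/h)$ or $n=O(\sqrt{qL}/h)$, and the stated bounds cover both.

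Let $u=n-|G|$. The pairs between $G$ and its complement form an informative set of size at least $nu/2$. If $u\ge CL\mu(nu/2)$, Lemma 7(b) gives $\gamma\ge c/\mu(nu/2)$. If not, then $uk=O(kL\mu(nu/2))$. Either way, Phase 3 costs
$$O\Big(\min\Big\{uk,\ \frac{k^2L}h+\frac{k^2LR}{nu}\Big\}\Big)=O\Big(\frac{k^2L}{h}+n\sqrt{Ly}\Big),$$
where we bounded a minimum by a geometric mean. Since $\sqrt{Ly}\le Ly+(Ly)^{1/3}$, this suffices for both versions.

In the remaining cases, (E1) shows that every nonempty set of intra-cluster pairs is informative.

*Case 2. There is no dominant cluster, and (2B) is run.* We may assume $n\ge2k$, since otherwise $nk\le2k^2$. The true partition then has at least $n^2/(4k)$ intra-cluster pairs. Put $\mu_*=1/h+4kR/n^2$.

If $n\ge CkL\mu_*$, Lemma 7(b) applies to the true partition with $\ell=2nL$ and gives $\gamma\ge c/\mu_*$. Otherwise $nk=O(k^2L\mu_*)$. Either way, the cost is $O(k^2L\mu_*)=O(k^2L/h+nLy)$.

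*Case 3. There is no dominant cluster, and (2B) is omitted.* At seed size $t$, the set $E$ in (3A) has $|E|\ge\binom t2\ge t$. By Lemma 7(b), growth stops once $t\ge CL\mu(|E|)$. This gives
$$t_1=O\big(L/h+(LR)^{1/3}\big).$$

Later clusters benefit from earlier ones. Once $j\ge1$ clusters are closed, every other cluster has size at most $4\min_{i\le j}a_i$. So the average of $a_1,\dots,a_j$ is at least $n/(4k)$, and
$$|E|\ge\tfrac14\sum_{i\le j}a_i^2\ge\frac{jn^2}{64k^2}.$$
Hence $t_{j+1}=O\big(L/h+LRk^2/(jn^2)\big)$. Summing in (6) gives
$$O\big(k^2L/h+n(Ly)^{1/3}+nLy\log k\big).\qquad∎$$

Lemmas 8 and 9 prove parts (a) and (b) of Theorem 1. A failed run makes at most $n^2$ distinct queries, so the bounds also hold in expectation.

### 3.3 A Las Vegas Algorithm

*Proof of Theorem 1(c).* Run either Monte Carlo algorithm and choose one representative from each output cluster. Query every element against its representative, and query all pairs of representatives. If every answer agrees with the output, the output is certainly correct. Otherwise, recover the partition from scratch with $O(nk)$ queries.

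On the event of Lemma 8, the check succeeds and costs at most $n+k^2$ queries. The indicator term is at most $n$. Both $n\sqrt{Ly}$ and $n(Ly)^{1/3}$ are at most $n+nLy$. The two bounds follow. ∎

**Discussion.** The three costs of a large alphabet have separate causes. The term $ny$ appears when samples of $f_+$ are scarce. The term $n\sqrt y$ appears when one very large cluster makes samples of $f_-$ scarce. The jump at $n\asymp\sqrt{qL}/h$ marks the point where a single row of $W$ can expose an outlier.

We have not closed the logarithmic gap or found the constant at the jump. We also do not know whether exhaustive search is necessary. Our polynomial-time Monte Carlo algorithm is optimal within $O(\log n\log k)$ when $y\ge1$ or $n\le c\sqrt{qL}/h$. Elsewhere its bound has $ny^{1/3}$ in place of $n\sqrt y$, up to logarithms, and it is open whether this gap is inherent.
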